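# The optimal value of GMESP for Gaussian sample covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized maximum-entropy sampling problem (GMESP) asks for the order-$s$ principal submatrix of an order-$n$ covariance matrix whose $t$ greatest eigenvalues have the greatest product. The case $t\ll s$ motivates the problem, and it is the case in which branch-and-bound (B&B) struggles. We determine the optimal value to second order for sample covariance matrices of independent Gaussian variables, when $s$ and the sample size are proportional to $n$ and $1\ll t\ll n$. Arbitrary side constraints are allowed, and they affect the answer only through the number of feasible subsets. The optimum exceeds the value of a fixed subset by an explicit multiple of $t^{1/3}$ when $t\ll\sqrt n$, and by an explicit multiple of $t^{2/3}n^{-1/6}$ when $t\gg\sqrt n$. One deterministic variational formula covers the whole range. Behind these results is a general theorem: for spectral statistics that are Lipschitz in a Ky Fan norm of intermediate order, the union bound over exponentially many overlapping submatrices is sharp. We also prove that no selection rule that is stable under resampling captures a positive fraction of the available gain, and that the augmented generalized factorization bound prunes no B&B subproblem.

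## 1 Introduction

Let $C$ be a covariance matrix indexed by $N:=\{1,\dots,n\}$, and let $0<t\le s<n$. Given a nonempty family $\mathcal F$ of $s$-subsets of $N$, the *generalized maximum-entropy sampling problem* is

$$z:=\max\{f(S):S\in\mathcal F\},\qquad f(S):=\sum_{\ell=1}^t\log\lambda_\ell(C[S,S]),\tag{GMESP}$$

where $\lambda_\ell$ is the $\ell$-th greatest eigenvalue. In the basic problem, $\mathcal F$ contains all $s$-subsets; smaller families express side constraints. The problem models choosing $s$ variables to observe when only $t$ principal components will be retained.

[Machado et al., 2026] strengthened the generalized factorization bound for GMESP by augmentation. They point out that large $s-t$ matters most for principal component analysis, and their gaps grow considerably with $s-t$. This raises a basic question about that regime. How much can be gained by selecting well, and how hard is the gain to find?

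We answer this question for the standard random model. Let $G\in\mathbb R^{n\times m}$ have independent $N(0,1)$ entries, and let $C:=GG^{\mathsf T}/m$. Throughout, $n\to\infty$, the family $\mathcal F$ does not depend on $G$, and

$$s/n\ \text{ and }\ s/m\ \text{ have limits in }(0,1),\qquad t\to\infty,\qquad t/n\to0 .$$

We put

$$y:=\frac sm,\qquad \sigma_\pm:=1\pm\sqrt y,\qquad h:=\frac{\log|\mathcal F|}{m},\qquad \Delta:=\max\{t^{1/3},\,t^{2/3}n^{-1/6}\}.$$

**Organization and contributions.** Our first contribution is the value of GMESP. Theorem 10 expresses $z$, up to $o(\Delta)$ in probability, as the maximum of a deterministic function over a Euclidean ball of radius $\sqrt h$. Theorems 11 and 12 evaluate this maximum. For any $s$-subset $S_0$ chosen in advance,

$$z-f(S_0)=o(\Delta)+\begin{cases}\left(\dfrac{9h^2\,t}{4\sqrt y\,\sigma_+^2}\right)^{1/3},& t/\sqrt n\to0;\\[3ex] \sqrt h\left(\dfrac{18\,t^2}{\pi\sigma_+^2\sqrt s}\right)^{1/3},& t/\sqrt n\to\infty.\end{cases}$$

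The first value is attained by lifting $t$ eigenvalues out of the Marchenko–Pastur bulk. The second is attained by slightly deforming the bulk near its edge.

Our second contribution is the principle behind this formula (Theorem 5). Two typical $s$-subsets share a constant fraction of their elements. Nevertheless, the maximum over any family behaves as if the submatrices were independent, as in the random energy model of [Derrida, 1981]. This holds for every function of the singular values that is Lipschitz in the Ky Fan $t$-norm, up to any error much greater than $1+t/\sqrt n$. That error can be made negligible against $\Delta$ exactly when $1\ll t\ll n$.

Our third contribution concerns algorithms. Suppose that the output of a selection rule changes little when a small fraction of the variables is resampled. Then the rule gains only $o(\Delta)$, whatever its running time (Theorem 15). On the side of upper bounds, all objective values lie within $O(\Delta)$ of each other, while the augmented bound exceeds $z$ by about $t\log(s/t)$ at every B&B subproblem (Corollary 16).

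Section 2 shows that singular vectors of overlapping submatrices decorrelate. Section 3 deduces the sharpness of the union bound. Section 4 proves the variational formula, and Section 5 evaluates it. Section 6 treats algorithms, Section 7 lists open questions, and Appendix A has two postponed proofs.

**Literature.** GMESP is due to [Williams, 1998]; see [Lee and Lind, 2020] for the spectral bound. Convex relaxations were developed by [Ponte et al., 2025], [Ponte et al., 2026] and [Machado et al., 2026], the last building on [Li, 2025].

Sharp asymptotics for the greatest eigenvalue over principal submatrices of random matrices are known for submatrices of small order; see [Cai et al., 2021], [Feng et al., 2022] and [Dong et al., 2026]. For proportional $s$ and $t=1$, [Blanchard et al., 2011] evaluated the union bound, and [Bah and Tanner, 2010] improved on it. At the other extreme, statistics of the whole spectrum remain correlated on overlapping submatrices [Dumitriu and Paquette, 2018]. Our range of $t$ lies between these two situations. For a single matrix, large deviations of sums over the top eigenvalues were studied by Coulomb-gas methods in [Grabsch et al., 2017].

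We use several earlier ideas. Running the disorder of a spin glass as a Brownian motion goes back to [Comets and Neveu, 1995], and the drifts in Section 3 are those of [Föllmer, 1985]. Noise sensitivity of a top eigenvector was studied by [Bordenave et al., 2020]. Edge deviations were analyzed through tridiagonal models by [Ramírez et al., 2011] and [Gamboa et al., 2016]. The use of many correlated instances in Theorem 15 follows [Rahman and Virág, 2017] and [Gamarnik et al., 2023].

**Further notation.** We let $A_S:=G[S,\cdot]/\sqrt m$, so that $\lambda_\ell(C[S,S])=\sigma_\ell(A_S)^2$, where $\sigma_\ell$ is the $\ell$-th greatest singular value. For matrices, $X\bullet Y:=\operatorname{tr}(X^{\mathsf T}Y)$, and $\|X\|$, $\|X\|_F$, $\|X\|_*$ are the operator, Frobenius and nuclear norms. The Ky Fan norm is $\|X\|_{(t)}:=\sum_{\ell\le t}\sigma_\ell(X)$. For vectors, $\|\cdot\|$ is the Euclidean norm.

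Two $s$-subsets $S,S'$ are *$\delta$-far* if $|S'\setminus S|\ge\delta n$. For each $c>0$ there is $\delta>0$ such that at most $e^{cn}$ subsets fail to be $\delta$-far from a given one. Inequalities are asserted for sufficiently large $n$, and "with high probability" means with probability tending to one.

## 2 Decorrelating overlapping submatrices

We use Gaussian concentration in the following form; see [Davidson and Szarek, 2001]. Let $A$ have independent $N(0,1/m)$ entries, let $d$ be $K$-Lipschitz in the Frobenius norm, and let $\mu$ be the mean or a median of $d(A)$. Then

$$\mathbb P\big(d(A)>\mu+Kr\big)\le e^{-mr^2/2}.\tag{1}$$

We also use the inequality of [Mirsky, 1960]: in every orthogonally invariant norm, the diagonal matrix with entries $\sigma_\ell(A)-\sigma_\ell(A')$ has norm at most that of $A-A'$.

**Lemma 1** (proof in Appendix).

(i) For $\theta,\Lambda>0$ there is $K$ such that, for each $S$, with probability at least $1-e^{-\Lambda n}$, at most $K$ eigenvalues of $C[S,S]$ lie outside $[\sigma_-^2-\theta,\sigma_+^2+\theta]$.

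(ii) With high probability, $\sigma_t(A_S)\ge1$ for every $s$-subset $S$.

The next lemma allows a bounded number of exceptional vectors. This makes its failure probability small enough for a union bound over all pairs of subsets.

**Lemma 2** [Delocalization]. For $\delta,\varepsilon,\Lambda>0$ there are $\eta,K>0$ with the following property. Let $S,S'$ be $\delta$-far. With probability at least $1-e^{-\Lambda n}$, for every projector $P$ onto the span of at most $\eta n$ of the $s$ right singular vectors of $A_S$, all but at most $K$ of the $s$ right singular vectors $w'$ of $A_{S'}$ satisfy $\|Pw'\|\le\varepsilon$.

*Proof.* Write $M:=A_{S'}^{\mathsf T}A_{S'}=M_0+M_1$. Here $M_0$ comes from the rows in $S\cap S'$, and $M_1=\sum_{i=1}^pa_ia_i^{\mathsf T}$ comes from the other $p\ge\delta n$ rows, which are independent of $A_S$. Let $\mathbb E'$ denote expectation given $A_S$. Fix $\theta\in(0,1)$, to be chosen below, and $E\in[\sigma_-^2,\sigma_+^2]$. Put $\zeta:=E+\mathrm i\theta$ and $R:=(M-\zeta I)^{-1}$.

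*1. The conditional resolvent.* By [Marchenko and Pastur, 1967], $\mathbb E\operatorname{tr}R/m=g+o(1)$, where $g$ is the Stieltjes transform of the Marchenko–Pastur law, and $\zeta g^2+(\zeta+1-y)g+1=0$. This equation bounds $|g|$ uniformly in $E$ and $\theta$. The density vanishes like a square root at the two edges, so $\operatorname{Im}g\ge c\sqrt\theta$, with $c>0$ independent of $E$ and $\theta$.

The function $\operatorname{tr}R/m$ is $O(m^{-1/2})$-Lipschitz in $A_{S'}$. By (1), outside an event of probability $e^{-\Omega(n^{3/2})}$, its conditional mean is within $n^{-1/4}$ of its mean. Its conditional variance is $O(m^{-2})$. We fix $A_S$ outside this event, so that $\mathbb E'|\operatorname{tr}R/m-g|^2=o(1)$.

Gaussian integration by parts in each $a_i$ gives

$$\mathbb E'[M_1R]=\tfrac pm\,\mathbb E'R-\mathbb E'\big[\tfrac{\operatorname{tr}R}{m}M_1R\big]-\tfrac1m\mathbb E'[M_1R^2].$$

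As $\|R\|\le1/\theta$ and $\mathbb E\|M_1\|^2=O(1)$, we get $(1+g)\mathbb E'[M_1R]=\frac pm\mathbb E'R+o(1)$ in operator norm. Substituting into $(M_0+M_1-\zeta I)R=I$ yields

$$\Big(M_0-\Big(\zeta-\frac{p}{m(1+g)}\Big)I\Big)\,\mathbb E'R=I+o(1).$$

The scalar subtracted from $M_0$ has imaginary part at least $(p/m)\operatorname{Im}g/|1+g|^2$. Hence $\|\mathbb E'R\|\le c'/(\delta\sqrt\theta)$, with $c'$ independent of $E$ and $\theta$.

*2. One spectral window.* Let $Q:=\theta\operatorname{Im}R=\theta^2((M-EI)^2+\theta^2I)^{-1}$, so that $0\preceq Q\preceq I$. For a unit vector $w$ determined by $A_S$,

$$\mathbb E'\|Qw\|^2\le\mathbb E'[w^{\mathsf T}Qw]\le c'\sqrt\theta/\delta .$$

Choose $\theta$ so that $\mathbb E'\|Qw\|\le\varepsilon/16$. The map $A_{S'}\mapsto Q$ is $K_0$-Lipschitz in the Frobenius norm for a constant $K_0$, because $\|R\|$ and $\|A_{S'}R\|$ are bounded in terms of $\theta$. By (1), $\|Qw\|>\varepsilon/8$ has conditional probability at most $\exp(-m\varepsilon^2/(512K_0^2))$.

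The unit sphere in the range of $P$ has a $\frac12$-net with at most $5^{\eta n}$ points. For small $\eta$, it follows that $\|PQ\|\le\varepsilon/4$ with conditional probability at least $\frac12$. Now apply (1) to the Frobenius distance from $PQ$ to $\{X:\|X\|\le\varepsilon/4\}$, which has conditional median zero. With conditional probability at least $1-e^{-(\Lambda+1)n}$,

$$PQ=X+Y,\qquad\|X\|\le\varepsilon/4,\qquad\|Y\|_F\le K_1,$$

for a constant $K_1$.

If $Mw'=\lambda w'$ and $|\lambda-E|\le\theta$, then $w'$ is an eigenvector of $Q$ with eigenvalue at least $\frac12$. So $\|Pw'\|\le\varepsilon/2+2\|Yw'\|$. By orthonormality, this exceeds $\varepsilon$ for at most $16K_1^2/\varepsilon^2$ such singular vectors.

*3. Conclusion.* A bounded number of windows covers $[\sigma_-^2-\theta,\sigma_+^2+\theta]$. Lemma 1(i) bounds the number of singular vectors outside these windows. A union bound over the windows and the at most $2^s$ projectors completes the proof. ∎

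## 3 Sharpness of the union bound

**Definition 3.** A function $\Phi:\mathbb R^{s\times m}\to\mathbb R$ is *admissible* if it depends only on the singular values and $|\Phi(A)-\Phi(A')|\le2\|A-A'\|_{(t)}$.

In this section, $\Phi$ is admissible, and $\gamma$ and $D$ are numbers depending on $n$, with

$$\frac{D}{1+t/\sqrt n}\to\infty.\tag{2}$$

We smooth the indicator of the event $\{\Phi\ge\gamma\}$ to

$$\varphi(A):=\exp\big(-\tfrac nD(\gamma-\Phi(A))_+\big)\in(0,1].$$

Let $G(u)$, $0\le u\le1$, be a matrix of independent standard Brownian motions with $G(1)=G$. Let $L_S(u)\in(0,1]$ be the conditional expectation of $\varphi(A_S)$ given the path up to time $u$. For $u<1$, it is a smooth function of $G(u)[S,\cdot]$. Itô's formula gives

$$dL_S=L_S\,v_S\bullet dG,$$

where $v_S(u)$ is the gradient of the logarithm of that function, padded with zero rows outside $S$.

**Lemma 4** [Nearly orthogonal drifts]. We always have $\|v_S(u)\|_F^2\le n^2$. Moreover, let $\delta,\varepsilon,\Lambda>0$, and let $S,S'$ be $\delta$-far. Then

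$$v_S\bullet v_{S'}\le\varepsilon\big(\|v_S\|_F^2+\|v_{S'}\|_F^2\big)+\varepsilon n\tag{3}$$

at all times outside a random set of expected Lebesgue measure at most $e^{-\Lambda n}$.

*Proof.* Put $\kappa:=2n/(D\sqrt m)$. The logarithm of $X\mapsto\varphi(X/\sqrt m)$ is $\kappa$-Lipschitz in $\|\cdot\|_{(t)}$, and Gaussian convolution preserves this property. Hence $\|v_S\|\le\kappa$ and $\|v_S\|_*\le t\kappa$. This gives $\|v_S\|_F^2\le t\kappa^2\le n^2$.

Convolution also preserves orthogonal invariance. Fix $u\in(0,1)$. Almost surely, $G(u)[S,\cdot]$ has distinct positive singular values, with singular pairs $(\hat w_i,w_i)$. The gradient is fixed by changing the sign of any one pair, and by changing sign on the kernel. Therefore $v_S=\sum_ip_i\hat w_iw_i^{\mathsf T}$ for some scalars $p_i$, and likewise for $S'$.

Let $P$ project onto the $w_i$ belonging to the $\lfloor\eta n\rfloor$ greatest $|p_i|$. Each remaining $|p_i|$ is at most $t\kappa/(\eta n)$. Lemma 2 applies to $G(u)/\sqrt u$. So, with probability at least $1-e^{-\Lambda n}$,

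$$\|v_S(I-P)\|_F^2\le\frac{t^2\kappa^2}{\eta n},\qquad\|v_{S'}P\|_F^2\le\varepsilon^2\|v_{S'}\|_F^2+K\kappa^2 .$$

By (2), both $t^2\kappa^2/n$ and $\kappa^2$ are $o(n)$. Thus

$$\begin{aligned}v_S\bullet v_{S'}&=v_S\bullet(v_{S'}P)+(v_S(I-P))\bullet v_{S'}\\&\le\varepsilon\|v_S\|_F\|v_{S'}\|_F+o(\sqrt n)\big(\|v_S\|_F+\|v_{S'}\|_F\big),\end{aligned}$$

which implies (3). Integrating the failure probability over $u$ finishes the proof. ∎

We now track the sum of the powers $L_S^\beta$, with $\beta$ slightly greater than one. The convexity of the power supplies a positive drift that absorbs the correlations allowed by (3).

**Theorem 5** [Sharpness of the union bound]. Suppose that $|\mathcal F|\,\mathbb P(\Phi(A_S)\ge\gamma)\ge e^{cn}$ for a constant $c>0$. Then, with high probability,

$$\max_{S\in\mathcal F}\Phi(A_S)\ge\gamma-D .$$

*Proof.* Let $\beta:=1+c/2$, and define

$$Z:=\sum_{S\in\mathcal F}L_S^\beta,\qquad\pi_S:=\frac{L_S^\beta}{Z},\qquad\bar v:=\sum_S\pi_Sv_S,\qquad W:=\sum_S\pi_S\|v_S\|_F^2 .$$

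As $L_S(0)\ge e^{cn}/|\mathcal F|\ge2^{-n}$, we have $Z(0)\ge e^{cn}2^{-cn/2}\ge e^{cn/2}$. By Itô's formula,

$$d(1/Z)=(1/Z)\big(-\beta\,\bar v\bullet dG+a\,du\big),\qquad a:=\beta^2\|\bar v\|_F^2-\tfrac12\beta(\beta-1)W .$$

Hence $Y(u):=Z(u)^{-1}\exp(-\int_0^ua)$ is a positive local martingale, and so a supermartingale. Let $T$ be the first time at which $Z=e^{cn/4}$, or $T:=1$ if there is none.

Choose $\delta$ so that at most $e^{cn/8}$ subsets are not $\delta$-far from a given one. Choose $\varepsilon$ with $6\beta\varepsilon\le\beta-1$ and $\beta^2\varepsilon\le c/16$. Call a time *good* if (3) holds for all $\delta$-far pairs. By Lemma 4 with $\Lambda:=2$, the other times have total measure at most $n^{-2}$ with high probability.

Consider a good time before $T$, and expand $\|\bar v\|_F^2=\sum_{S,S'}\pi_S\pi_{S'}\,v_S\bullet v_{S'}$. The far pairs contribute at most $2\varepsilon W+\varepsilon n$. Since $L_S\le1$, every weight is at most $e^{-cn/4}$. So the other pairs contribute at most $e^{-cn/8}W\le\varepsilon W$. Therefore $a\le\beta^2\varepsilon n\le cn/16$ at such a time. At all times, $a\le\beta^2n^2$. It follows that $\int_0^Ta\le cn/8$ with high probability.

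If this bound holds and $Z(T)=e^{cn/4}$, then $Y(T)\ge e^{-3cn/8}$. As $\mathbb EY(T)\le e^{-cn/2}$, that event has probability at most $e^{-cn/8}$. So $Z(1)\ge1$ with high probability. Then some $S\in\mathcal F$ has $\varphi(A_S)\ge2^{-n}$, which implies $\Phi(A_S)\ge\gamma-D$. ∎

A power smaller than one gives a companion estimate, which we use in Section 6. Like Lemmas 2 and 4, it involves only the rows in the given subsets, so it holds for a Gaussian matrix with any number of rows.

**Proposition 6** [Joint tails]. Fix an integer $k$, $\delta>0$ and $c\in(0,1)$. Suppose that $\mathbb P(\Phi(A_S)\ge\gamma-D)\le e^{-cn}$. If $S_1,\dots,S_k$ are pairwise $\delta$-far, then

$$\mathbb P\big(\Phi(A_{S_i})\ge\gamma\text{ for all }i\big)\le e^{-kcn/3}.$$

*Proof.* Let $Z:=\prod_iL_{S_i}^{1/2}$. Then $Z(0)\le(2e^{-cn})^{k/2}$, and $Z(1)=1$ on the event in question. The drift of $dZ/Z$ is

$$a=-\tfrac18\sum_i\|v_{S_i}\|_F^2+\tfrac14\sum_{i<j}v_{S_i}\bullet v_{S_j}.$$

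Apply Lemma 4 with $\varepsilon:=c/(12k)$ and $\Lambda:=k$. Whenever (3) holds for all pairs, $a\le kcn/12$. The remaining times have measure at most $n^{-2}$, except with probability at most $k^2n^2e^{-kn}$. Outside that event, $\int_0^1a\le kcn/12+O(1)$. Markov's inequality for the supermartingale $Z(u)\exp(-\int_0^ua)$ now gives the claim. ∎

## 4 Reducing GMESP to a deterministic problem

From now on,

$$\Phi(A):=2\sum_{\ell=1}^t\log\max\{\sigma_\ell(A),1\}.$$

This function is admissible by Mirsky's inequality. By Lemma 1(ii), with high probability $f(S)=\Phi(A_S)$ for all $S$. Also, $D:=\varepsilon\Delta$ satisfies (2) for every fixed $\varepsilon>0$. It remains to find the upper tail of $\Phi(A_S)$ for a single $S$.

### 4.1 The tridiagonal model

For $b\in\mathbb R^{2s-1}$, let $J(b)$ be the symmetric tridiagonal matrix of order $2s$ with zero diagonal and $J_{j,j+1}=b_j$. For $0\le j\le2s$, define

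$$d_{2i-1}:=m-i+1,\qquad d_{2i}:=s-i,\qquad\bar b_j:=\sqrt{d_j/m}.$$

Let the $\sqrt m\,b_j$ be independent $\chi$ variables with $d_j$ degrees of freedom. Then the positive eigenvalues of $J(b)$ have the joint law of the singular values of $A_S$. This is the bidiagonal model of [Silverstein, 1985]; see also [Dumitriu and Edelman, 2002]. We define

$$\Psi(\xi):=2\sum_{\ell=1}^t\log\max\{\lambda_\ell(J(\bar b+\xi)),1\},\qquad V(r):=\max_{\|\xi\|\le r}\Psi(\xi).$$

The function $V$ is deterministic.

With the conventions $x_0=x_{2s+1}=0$, $b_0:=\sqrt y$ and $b_{2s}:=0$, we have the identity

$$x^{\mathsf T}(\sigma_+I-J(b))x=\sum_{j=0}^{2s}b_j(x_{j+1}-x_j)^2+\sum_{j=1}^{2s}(\sigma_+-b_{j-1}-b_j)x_j^2.\tag{4}$$

For $b=\bar b$, the coefficient of $x_j^2$ in the second sum is $\Theta((j-1)/n)$. In particular, $J(\bar b)\preceq\sigma_+I$.

For an orthogonal projector $P$ of rank $t$, let $\rho:=\operatorname{diag}(P)$ and $e(P):=(\sigma_+I-J(\bar b))\bullet P$. Let $\bar P$ minimize $e$.

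**Lemma 7** (proof in Appendix). We have $e(\bar P)=O(t^{5/3}n^{-2/3})$. For every $P$,

$$\sum_j\rho_j^3+\sum_j\frac{j-1}{n}\rho_j+\sum_j(\rho_j+\rho_{j+1}-2P_{j,j+1})=O(e(P)),$$

and all three sums have nonnegative terms.

Put $\mathcal E:=\Delta^4/t=\max\{t^{1/3},t^{5/3}n^{-2/3}\}$, which is $o(t)$, and $n_0:=\lceil n\sqrt{\mathcal E/t}\,\rceil$, which is $o(n)$. Let $\xi^\circ$ be obtained from $\xi$ by setting to zero every entry with $j>n_0$ or $|\xi_j|>\Delta^{-1/2}$.

**Lemma 8** [Gradient bounds]. Fix $R>0$, and let $P$ project onto the top $t$ eigenvectors of $J(\bar b+\xi)$. Uniformly for almost every $\xi$ with $\|\xi\|\le R$:

(i) $e(P)=O(\mathcal E)$ and $e(P)\le e(\bar P)+O(\Delta)$;

(ii) $\|\nabla\Psi\|_3^3=O(\mathcal E)$, $\|\nabla\Psi\|=O(\Delta)$, and $\sum_{j>n_0}(\partial_j\Psi)^2=o(\Delta^2)$;

(iii) $\sum_j|\partial_j\Psi-4P_{j,j+1}/\sigma_+|=o(t)$.

Consequently, $V$ is $O(\Delta)$-Lipschitz on $[0,R]$, and $\Psi(\xi)=\Psi(\xi^\circ)+o(\Delta)$ uniformly for $\|\xi\|\le R$.

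*Proof.* By Cauchy–Schwarz and Lemma 7, $\|\rho\|^4\le\|\rho\|_1\|\rho\|_3^3=O(t\,e(P))$. The same holds for $\bar P$, and $e(\bar P)\le e(P)$. Also, $|J(\xi)\bullet P|\le2R\|\rho\|$. Since $J(\bar b+\xi)\bullet P\ge J(\bar b+\xi)\bullet\bar P$, we obtain

$$e(P)\le e(\bar P)+O\big((t\,e(P))^{1/4}\big),$$

which gives (i).

For almost every $\xi$, the eigenvalues $\lambda_\ell$ are simple and different from one. With unit eigenvectors $x^\ell$,

$$\partial_j\Psi=4\sum_{\ell\le t,\ \lambda_\ell>1}\frac{x^\ell_jx^\ell_{j+1}}{\lambda_\ell},\qquad|\partial_j\Psi|\le2(\rho_j+\rho_{j+1})\le4 .$$

This gives the first two bounds in (ii). For the third, Lemma 7 gives $\sum_{j>n_0}\rho_j=O(n\mathcal E/n_0)=o(t)$, and we apply Cauchy–Schwarz as before.

The Hoffman–Wielandt inequality gives $\sum_{\ell\le t}|\lambda_\ell-\sigma_+|\le R\sqrt{2t}+e(\bar P)=o(t)$, which implies (iii).

The function $\Psi$ is Lipschitz, so the gradient bounds control its increments on the ball. Removing the entries with $j>n_0$ changes $\Psi$ by $o(\Delta)$. The entries exceeding $\Delta^{-1/2}$ in absolute value have 1-norm at most $R^2\sqrt\Delta$, so removing them changes $\Psi$ by at most $4R^2\sqrt\Delta$. ∎

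### 4.2 The optimal value

**Proposition 9** [Tail for one subset]. For fixed $r,\varepsilon>0$,

$$\mathbb P\big(\Phi(A_S)\ge V(r)+\varepsilon\Delta\big)\le e^{-mr^2+o(n)},\qquad\mathbb P\big(\Phi(A_S)\ge V(r)-\varepsilon\Delta\big)\ge e^{-mr^2-o(n)}.$$

Moreover, $(\Phi(A_S)-V(0))/\Delta\to0$ in probability.

*Proof.* The variable $\Phi(A_S)$ has the law of $\Psi(\xi)$, with independent entries $\xi_j=(\chi_{d_j}-\sqrt{d_j})/\sqrt m$. Gaussian concentration gives $\mathbb Ee^{m\xi_j^2/4}=O(1)$. Hence, for every $\Lambda$ there is $R$ with

$$\mathbb P(\|\xi\|>R)\le e^{-\Lambda n}.\tag{5}$$

For $j\le n_0$, the number $\bar b_j$ is bounded away from zero. Expanding the logarithm of the $\chi$ density shows that, uniformly for such $j$ and for $|x|\le2\Delta^{-1/2}$, the density of $\xi_j$ at $x$ is

$$\Theta(\sqrt m)\,e^{-(1+o(1))mx^2}.\tag{6}$$

For each fixed $\lambda<1$, (6) gives $\mathbb E\exp(\lambda m(\xi_j^\circ)^2)=O(1)$. As $n_0=o(n)$, Markov's inequality yields $\mathbb P(\|\xi^\circ\|>r)\le e^{-mr^2+o(n)}$. Together with (5) and Lemma 8, this proves the first and the last claims.

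For the second claim, let $\xi^*$ attain $V(r)$, and put $\zeta:=(\xi^*)^\circ$. Consider the event that $|\xi_j-\zeta_j|\le m^{-1/2}$ for all $j\le n_0$, and that the remaining entries have norm at most $R$. By (5), (6) and independence, its probability is at least

$$\exp\Big(-O(n_0)-(1+o(1))\,m\big(r+\sqrt{n_0/m}\,\big)^2\Big)=e^{-mr^2-o(n)}.$$

On this event, Lemma 8 gives $\Psi(\xi)=\Psi(\zeta)+o(\Delta)=V(r)+o(\Delta)$. ∎

**Theorem 10** [The optimal value of GMESP]. For every sequence of nonempty families $\mathcal F$ and $s$-subsets $S_0$, chosen independently of $G$,

$$\frac{z-V(\sqrt h)}{\Delta}\to0\qquad\text{and}\qquad\frac{f(S_0)-V(0)}{\Delta}\to0\qquad\text{in probability.}$$

*Proof.* By Lemma 1(ii), we may replace $f(S)$ by $\Phi(A_S)$. The second claim is then part of Proposition 9. For the first, we may pass to a subsequence along which $\sqrt h\to r$. Fix $\varepsilon>0$.

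For $r'>r$, Proposition 9 and the union bound give $z\le V(r')+\varepsilon\Delta$ with high probability.

For $0<r'<r$, Proposition 9 verifies the hypothesis of Theorem 5 with $\gamma:=V(r')-\varepsilon\Delta$ and $D:=\varepsilon\Delta$. So $z\ge V(r')-2\varepsilon\Delta$ with high probability. If $r=0$, we use instead the value of one member of $\mathcal F$.

Since $V$ is $O(\Delta)$-Lipschitz, letting $r'\to r$ and $\varepsilon\to0$ proves the claim. ∎

## 5 Closed-form values

We evaluate $V(r)-V(0)$ for fixed $r>0$. By the Lipschitz bound in Lemma 8, the two closed forms below hold uniformly for bounded $r$, up to $o(\Delta)$. Setting $r:=\sqrt h$ gives the formulas in the introduction.

### 5.1 The case $t\ll\sqrt n$

We use the sharp inequality of [Lieb and Thirring, 1976]. For $\omega>0$ and $0\le U\in L^2(\mathbb R)$, the negative eigenvalues $-E_\ell$ of $-\omega\,d^2/dp^2-U$ on the line satisfy

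$$\sum_\ell E_\ell^{3/2}\le\frac{3}{16\sqrt\omega}\int U^2.\tag{7}$$

For $\omega=1$, equality holds for $U=2\operatorname{sech}^2$, which has the eigenvalue $-1$ and $\int U^2=16/3$.

**Theorem 11.** If $t/\sqrt n\to0$, then $V(0)=2t\log\sigma_++o(t^{1/3})$, and

$$V(r)-V(0)=(1+o(1))\Big(\frac{9r^4t}{4\sqrt y\,\sigma_+^2}\Big)^{1/3}.$$

*Proof.* The first claim follows from $e(\bar P)=o(t^{1/3})$.

Let $\beta_j:=1$ for odd $j$, and $\beta_j:=\sqrt y$ for even $j$. Place index $j$ at the point $p_j$ of the line, where $p_0:=0$ and $p_{j+1}:=p_j+1/\beta_j$. Let $I_j$ be the interval between the two midpoints adjacent to $p_j$. Every $I_j$ has length $\omega:=\sigma_+/(2\sqrt y)$. Put

$$E^*:=\Big(\frac{3\sqrt\omega\,r^2}{4t}\Big)^{2/3}.$$

The claimed gain is $2tE^*/\sigma_+$.

*1. Upper bound.* By Lemma 8, it suffices to consider $\xi=\xi^\circ$ with $\|\xi\|\le r$. Delete row and column $n_0+2$ of $J(\bar b+\xi)$. The trailing block has no eigenvalue above $\sigma_+$. Let $\sigma_++E_\ell$ be the eigenvalues of the leading block that exceed $\sigma_+$. By interlacing and Hölder's inequality,

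$$\Psi(\xi)\le2t\log\sigma_++\frac{2}{\sigma_+}\,t^{1/3}\Big(\sum_\ell E_\ell^{3/2}\Big)^{2/3}+O(1).\tag{8}$$

Let $U$ equal $|\xi_{j-1}|+|\xi_j|$ on $I_j$, with $\xi_0:=0$, and zero elsewhere. Then $\|U\|_\infty=o(1)$ and $\int U^2\le4\omega r^2$. Also, $E_\ell\le\|U\|_\infty$.

For $x$ supported on the leading block, let $\phi$ be the piecewise-linear function with $\phi(p_j)=x_j$. Let $\bar\phi$ equal $x_j$ on $I_j$, and extend both functions by zero. Then

$$\int\phi'^2=\sum_j\beta_j(x_{j+1}-x_j)^2,\qquad\int\bar\phi^2=\omega\|x\|^2,\qquad\int(\phi-\bar\phi)^2=O\Big(\int\phi'^2\Big).$$

On the leading block, $\bar b_j+\xi_j=(1+o(1))\beta_j$. For $0<E\le\|U\|_\infty$, identity (4) therefore gives

$$\begin{aligned}\omega\,x^{\mathsf T}\big((\sigma_++E)I-J(\bar b+\xi)\big)x&\ge(1-o(1))\,\omega\!\int\phi'^2-\int U\bar\phi^2+E\!\int\bar\phi^2\\&\ge(1-o(1))\Big(\omega\!\int\phi'^2+E\!\int\phi^2\Big)-(1+o(1))\!\int U\phi^2 .\end{aligned}$$

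The last step uses $|\bar\phi^2-\phi^2|\le\tau\phi^2+(1+1/\tau)(\phi-\bar\phi)^2$, with $\tau:=\|U\|_\infty^{1/2}$. By the min–max principle and (7),

$$\sum_\ell E_\ell^{3/2}\le\big(\tfrac34+o(1)\big)\sqrt\omega\,r^2 .$$

Substituting into (8) gives the upper bound.

*2. Lower bound.* Fix $\varepsilon>0$. Choose smooth compactly supported functions $\phi\ne0$ and $0\le U\le2\operatorname{sech}^2$ such that

$$\int(\phi'^2-U\phi^2)\le-(1-\varepsilon)\int\phi^2 .$$

Stretch both by the factor $\sqrt{\omega/E^*}=\Theta(t^{1/3})$. Place $t$ translates of the pair on the positive axis, with separated supports, within the first $O(t^{4/3})$ indices.

Let $\xi_j$ be $E^*/2$ times the value at $p_j$ of the sum of the translates of $U$. By Riemann sums, and because $\int U^2<16/3$ before stretching,

$$\|\xi\|^2=(1+o(1))\,\frac{t\,(E^*)^{3/2}}{4\sqrt\omega}\int U^2\le r^2 .$$

Sample each translate of $\phi$ at the points $p_j$. On these indices, $\sigma_+-\bar b_{j-1}-\bar b_j=O(t^{4/3}/n)=o(E^*)$, because $t^2=o(n)$. By (4) and Riemann sums, each sampled vector has Rayleigh quotient at least $\sigma_++(1-2\varepsilon)E^*$ for $J(\bar b+\xi)$.

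The $t$ vectors have disjoint and nonadjacent supports. Hence $\lambda_t(J(\bar b+\xi))\ge\sigma_++(1-2\varepsilon)E^*$, which gives the lower bound. ∎

### 5.2 The case $t\gg\sqrt n$

In this case, $\Psi$ is asymptotically affine on the ball.

**Theorem 12.** If $t/\sqrt n\to\infty$, then

$$V(r)-V(0)=(1+o(1))\;r\,\Big(\frac{18\,t^2}{\pi\sigma_+^2\sqrt s}\Big)^{1/3}.$$

*Proof.* Define

$$L:=\Big(\frac{3\pi t\sqrt s}{2\sigma_+}\Big)^{2/3},\qquad w:=\frac{\sigma_+L}{2\sqrt{sm}},\qquad\nu_j:=\frac{2}{\pi\sqrt s}\sqrt{(L-j/2)_+}\,.$$

Then $L=o(n)$, $tw=\Theta(\mathcal E)$ and $\Delta=o(tw)$. Moreover, $\|\nu\|=(1+o(1))\,2L/(\pi\sqrt s)$, which is the claimed coefficient of $r$. So it suffices to show that $\|\nabla\Psi-\nu\|=o(\Delta)$, uniformly for almost every $\xi$ in the ball.

*1. A solvable approximation.* Let $q:=\lceil L/\log n\rceil$. From the leading indices of $J(\bar b)$, form $\lceil2L/q\rceil$ consecutive blocks of order $2q$. In the block starting at index $2i+1$, replace the odd and even off-diagonal entries by $\sqrt{1-i/m}$ and $\sqrt{y-i/m}$. Disconnect each block from the rest, and close it into an alternating cycle. Call the result $\tilde J$.

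The difference $J(\bar b)-\tilde J$ is a matrix of operator norm $o(w)$ plus a matrix of nuclear norm $O(\log n)$. Hence

$$\|J(\bar b)-\tilde J\|_{(t)}=o(tw).\tag{9}$$

The trailing part of $\tilde J$ has no eigenvalue above $\sigma_+-2w$. The positive eigenvalues of a cycle are $|\sqrt{1-i/m}+\sqrt{y-i/m}\,e^{\mathrm i\theta}|$, for $\theta\in(2\pi/q)\mathbb Z\cap(-\pi,\pi]$. Within distance $O(w)$ of $\sigma_+$, these equal

$$\sigma_+-(1+o(1))\Big(\frac{wi}{L}+\frac{\sqrt y}{2\sigma_+}\theta^2\Big).$$

The corresponding Fourier eigenvectors have entries of modulus $(2q)^{-1/2}$, and adjacent phases differ by $O(|\theta|)=o(1)$.

We count the frequencies in each block and sum over the blocks. For fixed $a\in(0,2)$, this gives

$$\#\{\ell:\lambda_\ell(\tilde J)\ge\sigma_+-aw\}=(a^{3/2}+o(1))\,t.\tag{10}$$

Let $\mu:=\sigma_+-w$, and let $\tilde P$ be the spectral projector of $\tilde J$ for $[\mu,\infty)$. The same count gives

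$$\sum_j|4\tilde P_{j,j+1}/\sigma_+-\nu_j|=o(t).\tag{11}$$

*2. Comparing projectors.* Let $P$ be as in Lemma 8. By Lemma 8(i) and (9), $\tilde J\bullet P$ is within $o(tw)$ of the sum of the top $t$ eigenvalues of $\tilde J$. By (10), $\tilde P$ has rank $t+o(t)$. Taking diagonal entries in an eigenbasis of $\tilde J$, we obtain

$$\sum_\ell|\lambda_\ell(\tilde J)-\mu|\,|(\tilde P-P)_{\ell\ell}|=(\tilde J-\mu I)\bullet(\tilde P-P)=o(tw).$$

For each fixed $\varepsilon\in(0,1)$, only $O(\varepsilon t)$ eigenvalues lie within $\varepsilon w$ of $\mu$, by (10). Since $P$ and $\tilde P$ are projectors, it follows that

$$\|\tilde P-P\|_F^2=\sum_\ell|(\tilde P-P)_{\ell\ell}|=o(t).$$

The difference has rank $O(t)$. So, in the standard basis, $\sum_j|(\tilde P-P)_{j,j+1}|\le\|\tilde P-P\|_*=o(t)$.

*3. Conclusion.* By step 2, (11) and Lemma 8(iii), $\|\nabla\Psi-\nu\|_1=o(t)$. By Lemma 8(ii) and the definition of $\nu$, $\|\nabla\Psi-\nu\|_3^3=O(\mathcal E)$. Cauchy–Schwarz gives $\|\nabla\Psi-\nu\|^4=o(t\mathcal E)=o(\Delta^4)$. ∎

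### 5.3 The crossover

For $t=\Theta(\sqrt n)$, we do not have a closed form. The error in Theorem 10 is still of smaller order than the gain.

**Proposition 13.** For fixed $r>0$, we have $V(r)-V(0)=\Theta(\Delta)$ throughout the range of $t$.

*Proof.* The upper bound is in Lemma 8. By Theorem 11 and passage to subsequences, we may assume that $t=\Omega(\sqrt n)$.

Let $L:=\lceil Kn\mathcal E/t\rceil$, for a large constant $K$. Lemmas 7 and 8(i) give $\sum_{j>L}\rho_j\le t/4$. They then give $\sum_{j\le L}2P_{j,j+1}\ge3t/4-O(\mathcal E)$. By Lemma 8(iii), $\sum_{j\le L}\partial_j\Psi=\Omega(t)$ almost everywhere on the ball. Taking $\xi_j:=r/\sqrt L$ for $j\le L$, and zero otherwise, gains $\Omega(t/\sqrt L)=\Omega(\Delta)$. ∎

## 6 Consequences for heuristics and for B&B

**Definition 14.** Let $G'$ be obtained from $G$ by resampling each row independently with probability $\tau$. A measurable rule $G\mapsto S(G)$ that selects an $s$-subset is *stable* if

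$$\lim_{\tau\to0}\ \limsup_{n\to\infty}\ \tfrac1n\,\mathbb E\,|S(G')\setminus S(G)|=0 .$$

For example, selecting the $s$ greatest diagonal entries of $C$ is stable, because resampling one row causes at most one exchange. This is the closed-form solution of [Machado et al., 2026].

**Theorem 15** [Stable rules miss the gain]. For every stable rule and every $\varepsilon>0$, with high probability $f(S(G))\le V(0)+\varepsilon\Delta$.

*Proof.* Put $\gamma:=V(0)+\varepsilon\Delta$ and $D:=\varepsilon\Delta/2$. Suppose that $\Phi(A_{S(G)})\ge\gamma$ with probability at least $p>0$ along a subsequence.

Proposition 9 with small $r$ gives $\mathbb P(\Phi(A_S)\ge\gamma-D)\le e^{-cn}$ for some $c\in(0,1)$. Choose $\delta$ so that at most $e^{cn/6}$ subsets are not $\delta$-far from a given one. Choose $\tau$ so that $S(G')$ and $S(G)$ are $\delta$-far with probability at most $p/3$. Fix an integer $k>6/c$.

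Let $I$ be the random set of resampled rows. Obtain $G^1,\dots,G^k$ from $G$ by $k$ independent resamplings of the rows in this same set $I$, and put $S_i:=S(G^i)$. Let $B_i$ be the event that

- $\Phi(G^i[S_i,\cdot]/\sqrt m)\ge\gamma$;
- $S_i$ is not $\delta$-far from $S(G)$;
- $|S_i\cap I|\ge\tau s/2$.

The last condition holds with high probability, because $G^i$ is independent of $I$. Hence $\mathbb P(B_i)\ge p/2$. Given $(G,I)$, the events $B_i$ are independent and equally likely. By Jensen's inequality, they all occur with probability at least $(p/2)^k$.

On the other hand, fix $I$. There are at most $2^ne^{kcn/6}$ values of $(S(G),S_1,\dots,S_k)$ that satisfy the last two conditions. For each fixed value, the $k$ submatrices consist of rows of one larger Gaussian matrix, and each has at least $\tau s/2$ rows of its own. Proposition 6 applies to them. So all the $B_i$ occur with probability at most $2^ne^{kcn/6-kcn/3}\to0$, a contradiction. ∎

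We finish with upper bounds. The spectral bound is $\sum_{\ell\le t}\log\lambda_\ell(C)$. For the augmented bound DDGFact$^+$, with parameter $0\le\psi\le\lambda_{\min}(C)$, we use the following result of [Machado et al., 2026, Section 5]. At a B&B subproblem, let $\bar S$ be a feasible subset of greatest trace, and let $X:=(C-\psi I)[\bar S,\bar S]$. If $\operatorname{tr}X\ge t\lambda_{\max}(X)$, then the bound equals $t\log(\operatorname{tr}X/t+\psi)$.

**Corollary 16** [Gaps of the bounds]. Let $m\ge n$, and let $\mathcal F$ contain all $s$-subsets. With high probability:

(i) $z-f(S)=O(\Delta)=o(\sqrt t)$ for every $S$;

(ii) the spectral bound exceeds $z$ by $2t\log\dfrac{\sqrt m+\sq n}{\sqrt m+\sqrt s}+o(t)$;

(iii) for every allowed $\psi$, and at every feasible subproblem, the DDGFact$^+$ bound exceeds $z$ by $(1+o(1))\,t\log(s/t)$. In particular, it prunes no feasible subproblem.

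*Proof.* For (i), use (5) with $\Lambda:=1$, Lemma 8(ii), and a union bound. Together with Lemma 7, this also gives $z=2t\log\sigma_++o(t)$.

The top $t$ eigenvalues of $C$ are all $(1+\sqrt{n/m})^2+o(1)$, which gives (ii).

For (iii), all diagonal entries of $C$ are $1+o(1)$, and $\|C\|=O(1)$. Interlacing gives $\psi\le\sigma_-^2+o(1)$, so $1-\psi$ is bounded away from zero. As $t=o(s)$, the closed form applies at every subproblem, and it equals $t\log((1-\psi)s/t)+o(t)$. ∎

## 7 Outlook

Our results assume independent Gaussian data, and they exclude bounded $t$ and $t$ proportional to $n$. It would be valuable to allow a general population covariance, and to evaluate $V$ explicitly when $t=\Theta(\sqrt n)$. Theorem 15 concerns stable rules only. We do not know whether any polynomial-time algorithm gains a positive fraction of $V(\sqrt h)-V(0)$.

## Appendix A. Postponed proofs

*Proof of Lemma 1.* (i) Fix a small $\theta'>0$. Let $d(A)$ be the Euclidean distance from the vector of singular values of $A$ to $[\sigma_--\theta',\sigma_++\theta']^s$. It is 1-Lipschitz. Its median is zero, because the extreme singular values are $\sigma_\pm+o(1)$ with high probability [Davidson and Szarek, 2001]. By (1), $d(A_S)^2\le2\Lambda n/m$ with probability at least $1-e^{-\Lambda n}$. On that event, only a bounded number of singular values lie outside $[\sigma_--2\theta',\sigma_++2\theta']$.

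(ii) Use instead $d(A)^2:=\sum_{\ell\le2t}(1+\sqrt y/2-\sigma_\ell(A))_+^2$. Its median is zero by the Marchenko–Pastur law, since $2t=o(s)$. By (1) and a union bound, with high probability $d(A_S)=O(1)$ for every $S$. But $\sigma_t(A_S)<1$ would imply $d(A_S)^2\ge ty/4\to\infty$. ∎

*Proof of Lemma 7.* For $b=\bar b$, the form (4) is within constant factors of

$$\sum_{j=0}^{2s}(x_{j+1}-x_j)^2+\sum_{j=1}^{2s}\frac{j-1}{n}x_j^2.\tag{12}$$

Indeed, $\bar b_j=\Theta(1)$ for $j\le s$, and for $j>s$ the second sum controls the differences. This proves the bounds on the second and third sums in the lemma.

For the first sum, we use the argument of [Rumin, 2011]. Let $\mathcal L$ be the discrete Laplacian on $\ell^2(\mathbb Z)$, with symbol $4\sin^2(\theta/2)$. Let $\Pi_\tau$ be its spectral projector for $[0,\tau]$. The standard unit vectors satisfy $\|\Pi_\tau\mathbf e_j\|^2\le\sqrt\tau/2$. For $\tau\le\rho_j^2/4$, the triangle inequality therefore gives $\|P(I-\Pi_\tau)\mathbf e_j\|\ge\sqrt{\rho_j}/2$. Hence

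$$\mathcal L\bullet P=\int_0^\infty\sum_j\|P(I-\Pi_\tau)\mathbf e_j\|^2\,d\tau\ge\frac1{16}\sum_j\rho_j^3 .$$

By (12), the left side is $O(e(P))$.

Finally, let $L:=\lceil t^{2/3}n^{1/3}\rceil$. On unit vectors in the span of the first $t$ discrete sine modes on $\{1,\dots,L\}$, the form (12) is at most $(\pi t/L)^2+L/n=O((t/n)^{2/3})$. The projector onto this span gives the bound on $e(\bar P)$. ∎
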